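# SHARP VISCOSITY DEPENDENCE OF GRAD-DIV STABILIZED STOKES ELEMENTS ON PIECEWISE PERIODIC GRIDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For LBB stable finite elements of order $k$ with a grad-div parameter of order one, a theorem of Olshanskii and Reusken bounds the $H^1$ velocity error by $C\nu^{-1/2}h^k$. We show that the viscosity $\nu$ drops out of the leading term on piecewise periodic grids, which include the regular refinements of an arbitrary coarse grid. No divergence-free subspace is required. For solutions with one additional derivative, the factor $\nu^{-1/2}$ can be replaced by $1+h^{1/2}\nu^{-3/4}$, and on periodic grids that fit the boundary by $1+h/\nu$. Both are improvements when $h^2\ll\nu\ll1$. For $\mathbb Q_k$ velocities, $k\ge2$, on uniform grids of a square or cube we obtain the factor $1+h/(\nu+h^2)$, which remains bounded as $\nu\downarrow0$. Two-dimensional examples show that these exponents are attained, and that on general shape-regular grids $\nu^{-1/2}$ cannot be improved, even for a fixed polynomial solution.

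## 1. INTRODUCTION

The subject of this paper is the dependence on the viscosity of the velocity error in grad-div stabilized finite element methods. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, $X=H_0^1(\Omega)^d$, and $M$ the space of $L^2$ functions with mean zero. For $f\in X'$, let $(u,p)\in X\times M$ solve

$$
\begin{aligned}
\nu(\nabla u,\nabla v)+\alpha(u,v)+\xi(\operatorname{div}u,\operatorname{div}v)+(\operatorname{div}v,p)&=f(v)&&\text{for }v\in X,\\
(\operatorname{div}u,q)&=0&&\text{for }q\in M,
\end{aligned}\tag{1.1}
$$

where $\nu>0$ and $\alpha,\xi\ge0$. We write $\|\cdot\|$ and $\|\cdot\|_m$ for the norms of $L^2(\Omega)$ and $H^m(\Omega)$, and indicate other domains by a second subscript.

Let $u_h$ be the Galerkin velocity for a conforming LBB stable pair of order $k$. For $\xi=1$, $\alpha\in\{0,1\}$ and $\nu\le1$, the main result of Olshanskii and Reusken [16, Theorems 4.2 and 4.3] gives

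$$\|\nabla(u-u_h)\|\le C\nu^{-1/2}h^k\big(\|u\|_{k+1}+\|p\|_k\big).\tag{1.2}$$

Their bounds for the pressure and the divergence are already uniform in $\nu$, so only (1.2) degenerates. Their computations suggest that it can be pessimistic. In [16, Table 6.2] the error of the stabilized method grows from $0.18$ to $0.25$ while $\nu^{-1/2}$ grows tenfold.

Later refinements rely on exactly divergence-free functions. In [11] the factor $\nu^{-1/2}$ is removed from the velocity term of (1.2) if the divergence-free subspace has optimal approximation properties. The limit $\xi\to\infty$ is studied in [6], [14], [15], where stability of an underlying divergence-free pair yields convergence at the rate $\xi^{-1}$. These hypotheses fail for many common elements and grids, among them the P1isoP2/P0 discretization of [16]. For such pairs, (1.2) remains, as far as we know, the best available dependence on $\nu$ at order $h^k$. Pressure-robust schemes [12], [13] avoid the difficulty by changing the discretization. For the related locking problem of planar elasticity, parameter-uniform orders on uniform grids are determined in [2]; see also the experiments in [7].

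We keep the method and use the structure that grids acquire from regular refinement. The main result, Theorem 4.4, holds for all $\nu,\alpha,\xi$ and for every LBB stable pair that is piecewise periodic in the sense of §4. For the parameters in (1.2), and with no additional regularity, it implies

$$\limsup_{h\to0}h^{-k}\|\nabla(u-u_h)\|\le C\big(\|u\|_{k+1}+\|p\|_k\big),$$

with $C$ independent of $\nu$. With one more derivative we obtain $\|\nabla(u-u_h)\|\le C\kappa h^k(\|u\|_{k+2}+\|p\|_{k+1})$, with $\kappa$ as follows.

| Setting | $\kappa$ | Lower bound ($d=2$, $\alpha=0$) |
|---|---|---|
| shape-regular grids [16] | $\nu^{-1/2}$ | Theorem 5.3 |
| piecewise periodic spaces | $1+h^{1/2}\nu^{-3/4}$ | Theorem 5.2(c) |
| periodic spaces | $1+h/\nu$ | Theorem 5.1 |
| periodic spaces, with $\alpha=1$ or with $\mathbb Q_k$ velocities ($k\ge2$) on a square or cube | $1+h/(\nu+h^2)$ | Theorem 5.2(a) |

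The second and third lines improve on the first when $h^2\ll\nu\ll1$, and their lower bounds refer to this range. For $k=1$, the condition $h^2\ll\nu$ is also what (1.2) needs in order to predict a small error. In particular, for P1isoP2/P0 on a uniform grid the bound $h\nu^{-1/2}$ becomes $h+h^2/\nu$. Theorem 5.3 shows that some hypothesis on the grid is necessary.

Our proof uses cell problems and correctors, as in periodic homogenization [3]. Error expansions on periodic and piecewise uniform grids are familiar from superconvergence theory [1], [4]. The additional observation here is that the part of the oscillating residual which no corrector can remove is a spurious pressure mode. A slowly modulated spurious mode acts on discrete velocities only at higher order.

Two lemmas on translation invariant spaces are proved in §2. In §3 we characterize the velocity error on an arbitrary grid. The upper bounds follow in §4 and the lower bounds in §5.

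## 2. PRELIMINARIES

Let $Y=(0,1)^d$. A periodic function is a $\mathbb Z^d$-periodic function in $L^2_{\rm loc}(\mathbb R^d)$. For such functions, $\perp$ refers to $L^2(Y)$. Polynomials of total degree at most $k$ are denoted by $\mathbb P_k$, and those of degree at most $k$ in each variable by $\mathbb Q_k$.

A *lattice space* $W$ consists of all sums

$$v=\sum_{j\in\mathbb Z^d}\sum_{a=1}^n c_{a,j}\,\varphi_a(\cdot-j),\qquad c_{a,j}\in\mathbb R .$$

We require that the generators $\varphi_a$ are bounded and compactly supported, and that $c_{a,j}=\int v\,\varphi_a^*(\cdot-j)$ for some bounded, compactly supported functions $\varphi_a^*$. These two formulas define a local projection $\Pi_W:L^2_{\rm loc}\to W$ that commutes with integer shifts. The periodic elements of $W$ form the finite-dimensional space $W_\#$, characterized by $c_{a,j}=c_a$ for all $j$.

An *amplitude* is a finitely supported sequence $\phi=(\phi_j)_{j\in\mathbb Z^d}$. Its Euclidean norm is $|\phi|$, and $D\phi=(\phi_{j+e_i}-\phi_j)_{i,j}$. The function equal to $\phi_j$ on $j+Y$ is denoted by $\bar\phi$. For $\zeta\in W_\#$ with coefficients $c_a$ we put

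$$\phi\odot\zeta=\sum_{j,a}\phi_jc_a\varphi_a(\cdot-j)\in W .$$

**Lemma 2.1.** *Let $W$ be a lattice space, $\chi$ a periodic function and $\zeta\in W_\#$. There are constants $C,R$ such that the following holds for all amplitudes $\phi$ and all $v\in W$, where $O$ is the $R$-neighbourhood of the support of $\phi$.*

*(a) If $\chi\perp W_\#$, then $|\int\bar\phi\chi v|\le C|D\phi|\,\|v\|_{0,O}$.*

*(b) Suppose that the generators are Lipschitz, $\mathbb P_1\subset W$, $\chi\perp1$ and $\chi\perp\partial_bW_\#$. Then $|\int\bar\phi\chi\,\partial_bv|\le C|D\phi|\,\|\nabla v\|_{0,O}$.*

*(c) We have $\|\phi\odot\zeta-\bar\phi\zeta\|_{0,\mathbb R^d}\le C|D\phi|$. For Lipschitz generators, also $\|\nabla(\phi\odot\zeta)-\bar\phi\nabla\zeta\|_{0,\mathbb R^d}\le C|D\phi|$.*

*Proof.* Put $m(v)=\int_Y\chi v$ in case (a) and $m(v)=\int_Y\chi\,\partial_bv$ in case (b). This is a finite sum $\sum m_{a,j}c_{a,j}$. It vanishes on $W_\#$, so $\sum_jm_{a,j}=0$ for each $a$, and $m(v)=\sum m_{a,j}(c_{a,j}-c_{a,0})$. Telescoping along lattice paths gives

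$$m(v)=\sum_{i=1}^dn_i\big(v(\cdot+e_i)-v\big),\tag{2.1}$$

where each $n_i$ is a finite combination of coefficient functionals. Hence $|n_i(v)|\le C\|v\|_{0,\mathcal B}$ for a fixed ball $\mathcal B$. By summation by parts, the integral to be estimated equals

$$\sum_j\phi_j\,m(v(\cdot+j))=\sum_{i,j}(\phi_{j-e_i}-\phi_j)\,n_i(v(\cdot+j)).$$

The Cauchy–Schwarz inequality proves (a).

In case (b), insert $v(y)=y_i$ in (2.1) to find $n_i(1)=m(y_i)=0$. Poincaré's inequality then gives $|n_i(v)|\le C\|\nabla v\|_{0,\mathcal B}$, and (b) follows in the same way.

Finally, on $l+Y$ we have $\phi\odot\zeta-\phi_l\zeta=\sum_{j,a}(\phi_j-\phi_l)c_a\varphi_a(\cdot-j)$, and only indices with $|j-l|\le C$ contribute. This proves (c). □

**Lemma 2.2.** *Let $S,Q$ be lattice spaces such that $S$ has Lipschitz generators and $1\in Q$. Put $\mathcal D=\operatorname{div}S_\#^d$, and let $\chi$ be periodic.*

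*(a) There are $\zeta\in S_\#^d$ and $\pi\in Q_\#$ such that*

$$\chi=\operatorname{div}\zeta+\pi+\rho,\qquad\operatorname{div}\zeta\perp Q_\#,\qquad\rho\perp\mathcal D,\qquad\rho\perp1 .\tag{2.2}$$

*(b) If $Q_\#\cap\mathcal D^\perp$ contains only constants and $\chi\perp1$, there is $\zeta\in S_\#^d$ with $\chi-\operatorname{div}\zeta\perp Q_\#$.*

*Proof.* Let $\mathcal P$ be the orthogonal projection onto $\mathcal D$. The orthogonal complement of $\mathcal PQ_\#$ in $\mathcal D$ is $\mathcal D\cap Q_\#^\perp$. Thus $\mathcal P\chi=\operatorname{div}\zeta+\mathcal P\pi$ with $\operatorname{div}\zeta\perp Q_\#$, and so $\mathcal P\rho=0$. Since $\mathcal P1=0$, we can add a constant to $\pi$ to achieve $\rho\perp1$.

For (b), the orthogonal projection of $\mathcal D$ into $Q_\#$ is the complement of $Q_\#\cap\mathcal D^\perp$ in $Q_\#$. It therefore contains the projection of $\chi$. □

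## 3. THE DISCRETE STOKES EQUATIONS

From now on

$$\mu=\nu+\xi,\qquad\lambda=\frac{\nu+\xi+\alpha}{\nu},\qquad\delta=h\sqrt\lambda .$$

The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $h,\nu,\alpha,\xi$ and, unless stated otherwise, of $u$ and $p$. We write $a\sim b$ if $a\lesssim b\lesssim a$.

Let $X_h\subset X$ and $M_h\subset M$ be finite element spaces with

$$\inf_{q\in M_h}\sup_{v\in X_h}\frac{(\operatorname{div}v,q)}{\|\nabla v\|\,\|q\|}\ge\hat\beta>0\quad\text{for all }h,\tag{3.1}$$

and let $(u_h,p_h)$ be the Galerkin solution of (1.1). Then $u_h$ belongs to $V_h=\{v\in X_h:(\operatorname{div}v,q)=0\text{ for all }q\in M_h\}$. A standard consequence of (3.1) is that for each $w'\in X_h$ there is $w\in V_h$ with

$$\|\nabla(w-w')\|\le\hat\beta^{-1}\sup_{q\in M_h}\frac{(\operatorname{div}w',q)}{\|q\|}.\tag{3.2}$$

We use the scalar product, norm and seminorm

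$$\langle v,w\rangle=(\nabla v,\nabla w)+\frac\alpha\nu(v,w),\qquad\|v\|_*=\langle v,v\rangle^{1/2},\qquad|g|_h=\sup_{v\in V_h}\frac{(g,\operatorname{div}v)}{\|v\|_*}.$$

For $v\in X$ we have $\|\operatorname{div}v\|\le\|\nabla v\|\le\|v\|_*\lesssim\sqrt\lambda\,\|\nabla v\|$. Hence $|g|_h\le\|g\|$. The seminorm vanishes on $M_h$ and on constants. The error equation is

$$\nu\langle u-u_h,v\rangle+(p-\xi\operatorname{div}u_h,\operatorname{div}v)=0\qquad\text{for }v\in V_h.\tag{3.3}$$

**Theorem 3.1.** *Let*

$$\mathcal E=\inf_{w\in V_h,\ r\in L^2(\Omega)}\Big\{\|u-w\|_*+\nu^{-1}|p-\xi\operatorname{div}w-r|_h+(\nu\mu)^{-1/2}\|r\|\Big\}.$$

*Then $\frac12\mathcal E\le\|u-u_h\|_*\le2\mathcal E$.*

*Proof.* For the first inequality take $w=u_h$, $r=0$, and use (3.3).

For the second, fix $w$ and $r$. Put $v=u_h-w$ and $t^2=\nu\|v\|_*^2+\xi\|\operatorname{div}v\|^2$. By (3.3),

$$t^2=\nu\langle u-w,v\rangle+(p-\xi\operatorname{div}w-r,\operatorname{div}v)+(r,\operatorname{div}v).$$

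Since $\|v\|_*\le\nu^{-1/2}t$ and $\|\operatorname{div}v\|\le\mu^{-1/2}t$, the expression in braces bounds $\nu^{-1/2}t$, and hence $\|v\|_*$. The triangle inequality completes the proof. □

*Remark 1.* The choice $r=p-q-\xi\operatorname{div}w$, with $q\in M_h+\mathbb R$, gives

$$\|u-u_h\|_*\le2\|u-w\|_*+2(\nu\mu)^{-1/2}\big(\xi\|\operatorname{div}w\|+\|p-q\|\big).\tag{3.4}$$

This implies (1.2) and, up to constants, the basic velocity estimate of [11]. The improvements below come from using the middle term of $\mathcal E$.

## 4. FINITE ELEMENT ERROR BOUNDS ON PIECEWISE PERIODIC GRIDS

Let $h\le1$ run through a sequence tending to zero. Let $X_h=S_h^d$ and $M_h=Q_h\cap M$, where $1\in Q_h$. We assume (3.1) throughout.

Up to a null set, let $\Omega$ be a finite disjoint union of fixed *blocks* $\Omega_i=F_i(\hat\Omega_i)$. Each $\hat\Omega_i$ is a bounded Lipschitz domain, and $F_i$ is a smooth diffeomorphism defined near its closure. Put

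$$\Sigma_t=\bigcup_iF_i\big(\{\hat x\in\hat\Omega_i:\operatorname{dist}(\hat x,\partial\hat\Omega_i)<t\}\big).$$

For large $t$ this is $\Omega$, up to a null set. For a function $v$ on $\mathbb R^d$, let $T_iv(x)=v(F_i^{-1}(x)/h)$ on $\Omega_i$ and $T_iv=0$ elsewhere.

We call the spaces *piecewise periodic of order $k\ge1$* if the following two conditions hold with a fixed $c_0$.

**(A1)** The inverse inequality $\|\nabla v\|\lesssim h^{-1}\|v\|$ holds in $S_h$. There are linear operators $I_h:H_0^1(\Omega)\to S_h$ and $J_h:H^1(\Omega)\to Q_h$ such that, for all $t>0$, $v\in H_0^1\cap H^{k+1}$ and $q\in H^k$,

$$
\begin{aligned}
\|v-I_hv\|_{0,\Sigma_t}+h\|\nabla(v-I_hv)\|_{0,\Sigma_t}&\lesssim h^{k+1}\|v\|_{k+1,\Sigma_{t+c_0h}},\\
\|q-J_hq\|_{0,\Sigma_t}&\lesssim h^k\|q\|_{k,\Sigma_{t+c_0h}}.
\end{aligned}
$$

**(A2)** Each block has lattice spaces $S\supset\mathbb P_k$, with Lipschitz generators, and $Q\supset\mathbb P_{k-1}$, both independent of $h$. With $\Omega_i^h=\Omega_i\setminus\Sigma_{c_0h}$:

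- every element of $S_h$ coincides on $\Omega_i^h$ with an element of $T_iS$;
- every element of $T_iS$ that vanishes outside $\Omega_i^h$ belongs to $S_h$;
- if $v=T_i\tilde v$ on $\Omega_i$, then $I_hv=T_i\Pi_S\tilde v$ on $\Omega_i^h$.

The same three statements hold for $Q_h$, $Q$ and $J_h$.

We call the spaces *periodic* if, in addition, there is only one block and every element of $S_h$ equals $T_1\tilde v$ for some $\tilde v\in S$ that vanishes outside $h^{-1}\hat\Omega_1$.

*Remark 2.* Consider the regular refinements of any conforming coarse grid of triangles, tetrahedra (Freudenthal subdivision), or nondegenerate quadrilaterals or hexahedra. Take the coarse cells as blocks. For $I_h,J_h$ take Scott–Zhang operators [17], with averaging cells chosen periodically inside the blocks, or local $L^2$ projections for discontinuous pressures. Then (A1) and (A2) hold for the Taylor–Hood, MINI, P1isoP2/P0, $\mathbb P_2/\mathbb P_0$ and mapped $\mathbb Q_k/\mathbb P_{k-1}^{\rm disc}$ pairs. See [5] for the cases in which (3.1) is known. The conditions also allow an unstructured grid within distance $O(h)$ of the block boundaries. The usual uniform grids of a square or cube give periodic spaces.

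Put

$$U_s=\|u\|_{k+1+s}+\mu^{-1}\|p\|_{k+s},\qquad A=h^kU_0 .$$

Applying (3.2) to $I_hu$ gives $w\in V_h$ with $\|\nabla(u-w)\|\lesssim A$. Then (3.4) yields the estimate that we shall improve:

$$\|u-u_h\|_*\lesssim\sqrt\lambda\,A.\tag{4.1}$$

We first transfer Lemma 2.1 to a block, whose index we omit. Only finitely many periodic functions will occur, all determined by $S$, $Q$ and $k$. Fix $c_1$ large compared with $c_0$, $d$, the supports of the generators and their duals, and the radii in Lemma 2.1 for these functions.

Call $j$ a *boundary index* if $\operatorname{dist}(hj,\partial\hat\Omega)\le c_1h$. Call the other indices with $hj\in\hat\Omega$ *interior*. Let $\phi^\partial$ and $\phi^\circ$ be the restrictions of an amplitude to these two sets, extended by zero. Define

$$[\phi]=h^{d/2}|\phi|,\qquad N(\phi)=[D\phi]+h[\phi],\qquad N^+(\phi)=N(\phi)+[\phi^\partial],\qquad\phi\diamond\chi=T(\bar\phi\chi).$$

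Every cell $h(j+Y)$ that meets $\hat\Omega$ has an interior or a boundary index. Every neighbour of an interior index is also of one of these two kinds. Hence

$$\|\phi\diamond\chi\|\lesssim[\phi],\qquad\|(\phi-\phi^\circ)\diamond\chi\|+N(\phi^\circ)\lesssim N^+(\phi).\tag{4.2}$$

For a fixed bounded Lipschitz function $c$ on $\mathbb R^d$, put $(c\phi)_j=c(hj)\phi_j$. Then

$$N(c\phi)\lesssim N(\phi),\qquad\|(c\circ F^{-1})(\phi\diamond\chi)-(c\phi)\diamond\chi\|\lesssim h[\phi].\tag{4.3}$$

We apply this to the entries of the Jacobian $F'$ and of $G=(F')^{-1}$, and to $|\det F'|$, each extended to a bounded Lipschitz function on $\mathbb R^d$.

**Lemma 4.1.** *Let $\phi$ be an amplitude, and let $\pi,\zeta,\chi,\rho$ be fixed periodic functions.*

*(a) If $\pi\in Q_\#$, there is $q\in Q_h$ with $\|q-\phi\diamond\pi\|\lesssim N^+(\phi)$.*

*(b) If $\zeta\in S_\#^d$, there is $z\in X_h$ with*

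$$h^{-1}\|z\|+\|\nabla z\|\lesssim[\phi],\qquad\|\operatorname{div}z-\phi\diamond\operatorname{div}\zeta\|\lesssim N^+(\phi).$$

*(c) If $\chi\perp Q_\#$, then $|(\phi\diamond\chi,q)|\lesssim N^+(\phi)\|q\|$ for $q\in Q_h$.*

*(d) Let $\rho\perp1$ and $\rho\perp\operatorname{div}S_\#^d$. If $\phi=\phi^\circ$, or if the spaces are periodic, then*

$$|(\phi\diamond\rho,\operatorname{div}v)|\lesssim N(\phi)\|\nabla v\|\qquad\text{for }v\in X_h .$$

*Proof.* In (a)–(c) we may assume $\phi=\phi^\circ$, by (4.2). All supports and neighbourhoods in Lemma 2.1 are then mapped into $\Omega_i^h$, where (A2) applies.

For (a), take $q=T(\phi\odot\pi)$ and use Lemma 2.1(c).

For (b), take the components $z_b=h\sum_aT\big((F'_{ba}\phi)\odot\zeta_a\big)$. The first bound follows by scaling. By the chain rule, Lemma 2.1(c) and (4.3), $\operatorname{div}z$ differs in $L^2$ by at most $CN(\phi)$ from

$$\sum_{a,b,c}\big((G_{cb}F'_{ba})\circ F^{-1}\big)\,(\phi\diamond\partial_c\zeta_a)=\phi\diamond\operatorname{div}\zeta .$$

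For (c), transform the integral to $\hat\Omega$, absorb $|\det F'|$ into the amplitude by (4.3), and apply Lemma 2.1(a) after scaling.

For (d), put $\hat v=v\circ F$. Then

$$(\phi\diamond\rho,\operatorname{div}v)=\sum_{a,b}\int_{\hat\Omega}(\bar\phi\rho)(\hat x/h)\,|\det F'|\,G_{ab}\,\partial_a\hat v_b\,d\hat x .$$

Under either hypothesis we can replace $\hat v_b(h\,\cdot)$ by an element of $S$ and integrate over $\mathbb R^d$. In the periodic case this element is the extension by zero. Absorb $|\det F'|G_{ab}$ into the amplitude. Since $\rho\perp\partial_aS_\#$ for every $a$, Lemma 2.1(b) applies to each term. □

**Lemma 4.2.** *In every block, the only elements of $Q_\#$ orthogonal to $\operatorname{div}S_\#^d$ are the constants.*

*Proof.* Let $\pi$ be such an element with $\pi\perp1$. Take $\phi_j=\theta(hj)$ with a fixed $0\ne\theta\in C_c^\infty(\hat\Omega)$. For small $h$ we have $\phi=\phi^\circ$, $N(\phi)=O(h)$ and $\|\phi\diamond\pi\|\ge c\|\pi\|_{0,Y}$ with $c>0$.

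Let $q$ be given by Lemma 4.1(a). Its mean is $O(h)$, because $\pi\perp1$ and $\det F'$ is Lipschitz. By Lemma 4.1(d), $|(q,\operatorname{div}v)|\le Ch\|\nabla v\|$ on $X_h$. Thus (3.1) gives $\|q\|=O(h)$. Letting $h\to0$ shows that $\pi=0$. □

To measure regularity beyond $H^m$ we use the $K$-functional

$$K_m(v,t)=\inf_{v_1\in H^{m+1}(\Omega)}\big(\|v-v_1\|_m+t\|v_1\|_{m+1}\big).$$

It satisfies $\min\{1,t\}\|v\|_m\le K_m(v,t)\le\|v\|_m$. Put

$$\omega_m(v,t)=\begin{cases}K_m(v,t)&\text{for periodic spaces},\\K_m(v,t)+\|v\|_{m,\Sigma_t}&\text{otherwise},\end{cases}$$

and

$$B=\lambda^{-1/2}A+h^k\big(\omega_{k+1}(u,\delta)+\mu^{-1}\omega_k(p,\delta)\big).$$

If $\delta\le1$, then $\delta A\le B$, that is,

$$hA\le\lambda^{-1/2}B.\tag{4.4}$$

An amplitude is *admissible* if

$$[\phi]\lesssim A,\qquad N(\phi)\lesssim\lambda^{-1/2}B,\qquad[\phi^\partial]\lesssim B,\tag{4.5}$$

and if, for spaces that are not periodic, also $\phi=\phi^\circ$. In particular $N^+(\phi)\lesssim B$. We say that $g\in L^2(\Omega)$ *has an expansion* if

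$$\Big\|g-\sum_n\phi^n\diamond\chi^n\Big\|\lesssim B$$

with admissible amplitudes $\phi^n$. Here each term belongs to one block, and the finite list of periodic functions $\chi^n$ depends only on the lattice spaces and $k$.

**Lemma 4.3.** *Let $u\in H^{k+1}(\Omega)^d$, $p\in H^k(\Omega)$ and $\delta\le1$. Then $\operatorname{div}I_hu$ and $\mu^{-1}(p-J_hp)$ have expansions. In the first of these, all $\chi^n\perp1$.*

*Proof.* Let $(v,l,\Pi_h,\Pi)$ stand for $(u_b,1,I_h,\Pi_S)$ or for $(p/\mu,0,J_h,\Pi_Q)$, and put $m=k+l$. Choose $v_1$ attaining $K_m(v,\delta)$ up to a factor 2. Then

$$h^k\|v_1\|_m\lesssim A,\qquad h^k\|v-v_1\|_m\lesssim B,\qquad h^{k+1}\|v_1\|_{m+1}\lesssim\lambda^{-1/2}B.\tag{4.6}$$

On a given block put $\hat v=v\circ F$. Let $\hat v_1$ be a compactly supported extension of $v_1\circ F$ to $\mathbb R^d$, obtained from an operator that is bounded in both $H^m$ and $H^{m+1}$ [18, Chapter VI].

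We use the standard strip inequality

$$\int_{\operatorname{dist}(\hat x,\partial\hat\Omega)<t}g^2\,d\hat x\lesssim t\,\|g\|_{0,\mathbb R^d}\|g\|_{1,\mathbb R^d}.\tag{4.7}$$

It follows from $\sup g^2\le2\|g\|_{0,\mathbb R}\|g'\|_{0,\mathbb R}$ on lines transversal to the Lipschitz boundary. For fixed $c$, (4.6) and (4.7) bound the $H^m$ norm of $h^k\hat v_1$ on the strip of width $ch$ by $C(A\lambda^{-1/2}B)^{1/2}\le CB$. Consequently,

$$h^k\|v\|_{m,\Sigma_{ch}}+h^k\|v_1\|_{m,\Sigma_{ch}}\lesssim B.\tag{4.8}$$

For $|\beta|=m$, let $\psi_j^\beta$ be the mean of $h^k\partial^\beta\hat v_1$ over $h(j+Y)$. Then $[\psi^\beta]\lesssim h^k\|v_1\|_m$ and $[D\psi^\beta]\lesssim h^{k+1}\|v_1\|_{m+1}$. By (4.4), (4.6) and the bound on the strip, $\psi^\beta$ satisfies (4.5).

The function $E_\beta=(1-\Pi)(y^\beta/\beta!)$ is periodic, because $\Pi$ commutes with integer shifts and reproduces $\mathbb P_{m-1}$. We claim that

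$$\Big\|\nabla^l\big((v-\Pi_hv)\circ F\big)-\sum_{|\beta|=m}(\bar\psi^\beta\nabla^lE_\beta)(\cdot/h)\Big\|_{0,\hat\Omega}\lesssim B.\tag{4.9}$$

On the cells with boundary indices, each of the two terms is bounded by $CB$, by (A1), (4.8) and (4.5).

For an interior index $j$, put $g_j=h^{-k}\sum_\beta\psi_j^\beta\hat x^\beta/\beta!$, and let $\hat\Pi$ be $\Pi$ scaled to the lattice $h\mathbb Z^d$. By (A2), the difference in (4.9) equals $\nabla^l(1-\hat\Pi)(\hat v-g_j)$ on $h(j+Y)$. Let $\mathcal B_j\subset\hat\Omega$ be the ball of radius $c_1h$ about $hj$. The Bramble–Hilbert lemma and Poincaré's inequality bound the norm of this difference on the cell by

$$Ch^k\|\nabla^m(\hat v-g_j)\|_{0,\mathcal B_j}\lesssim h^k\|\hat v-\hat v_1\|_{m,\mathcal B_j}+h^{k+1}\|\hat v_1\|_{m+1,\mathcal B_j}.$$

The balls have bounded overlap. Summing squares and using (4.6) proves (4.9).

For periodic spaces, $\phi^\beta=\psi^\beta$ is admissible. Otherwise put $\phi_j^\beta=\eta(hj)\psi_j^\beta$, where

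$$\eta(\hat x)=\min\big\{1,\ 2\delta^{-1}\big(\operatorname{dist}(\hat x,\mathbb R^d\setminus\hat\Omega)-c_1h\big)_+\big\}.$$

This amplitude is supported on interior indices. Neighbouring values of $\eta(hj)$ differ by at most $2h/\delta=2\lambda^{-1/2}$. The cells at which they differ, and the interior cells with $\eta(hj)\ne1$, are mapped into

$$\Sigma^*=\Sigma_{\delta/2+2c_1h}\subset\Sigma_\delta\cup\Sigma_{4c_1h}.$$

By the definition of $\omega_m$, (4.6) and (4.8), we have $h^k\|v_1\|_{m,\Sigma^*}\lesssim B$. Therefore

$$[D\phi^\beta]\lesssim[D\psi^\beta]+\lambda^{-1/2}B\lesssim\lambda^{-1/2}B,\qquad\|(\psi^\beta-\phi^\beta)\diamond\nabla^lE_\beta\|\lesssim B .$$

Thus $\phi^\beta$ is admissible, and (4.9) holds with $\phi^\beta$ in place of $\psi^\beta$.

For $l=0$ this is the expansion of $\mu^{-1}(p-J_hp)$. For $l=1$, use $\operatorname{div}I_hu=-\operatorname{div}(u-I_hu)$, the chain rule and (4.3). The resulting periodic functions are the $\partial_aE_\beta$, which have mean zero. □

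We can now prove the main result.

**Theorem 4.4.** *Let the spaces be LBB stable and piecewise periodic of order $k$. Let $u\in H^{k+1}(\Omega)^d$ and $p\in H^k(\Omega)$. For all $\nu>0$ and $\alpha,\xi\ge0$,*

$$
\begin{aligned}
\|\nabla(u-u_h)\|\le\|u-u_h\|_*\lesssim{}&h^k\big(\|u\|_{k+1}+\mu^{-1}\|p\|_k\big)\\
&+\sqrt\lambda\,h^k\big(\omega_{k+1}(u,h\sqrt\lambda)+\mu^{-1}\omega_k(p,h\sqrt\lambda)\big).
\end{aligned}\tag{4.10}
$$

*Proof.* The right-hand side is $\sqrt\lambda B$. If $\delta>1$, then $B\ge A$ and (4.1) applies. Let $\delta\le1$. Then $\alpha h^2\le\nu$, so

$$\|v\|_*\le\|\nabla v\|+h^{-1}\|v\|.\tag{4.11}$$

*Step 1: a discretely divergence-free interpolant.* Let $\sum_n\phi^n\diamond\chi^n$ be the expansion of $\operatorname{div}I_hu$. By Lemmas 2.2(b) and 4.2, there are $\zeta^n\in S_\#^d$ with $\tilde\chi^n=\chi^n-\operatorname{div}\zeta^n\perp Q_\#$. Subtract from $I_hu$ the corresponding functions of Lemma 4.1(b). The result $w'\in X_h$ satisfies

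$$\|u-w'\|_*\lesssim A,\qquad\Big\|\operatorname{div}w'-\sum_n\phi^n\diamond\tilde\chi^n\Big\|\lesssim B,$$

where we used (A1) and (4.11). Lemma 4.1(c) gives $|(\operatorname{div}w',q)|\lesssim B\|q\|$ on $Q_h$. By (3.2) there is $w_0\in V_h$ with $\|\nabla(w_0-w')\|\lesssim B$. Hence $\|u-w_0\|_*\lesssim\sqrt\lambda B$, and $\operatorname{div}w_0$ has an expansion.

*Step 2: correction of the residual.* By Lemma 4.3, Step 1 and $\xi\le\mu$, the function

$$g=\mu^{-1}(p-J_hp-\xi\operatorname{div}w_0)$$

has an expansion, which we again denote by $\sum_n\phi^n\diamond\chi^n$. Decompose $\chi^n=\operatorname{div}\zeta^n+\pi^n+\rho^n$ as in (2.2). Lemma 4.1(a),(b) and (4.11) give $q\in Q_h$ and $z'\in X_h$ with

$$\Big\|q-\sum_n\phi^n\diamond\pi^n\Big\|+\Big\|\operatorname{div}z'-\sum_n\phi^n\diamond\operatorname{div}\zeta^n\Big\|\lesssim B,\qquad\|z'\|_*\lesssim A .$$

Since $\operatorname{div}\zeta^n\perp Q_\#$, Lemma 4.1(c) and (3.2) yield $z\in V_h$ with $\|\nabla(z-z')\|\lesssim B$. With $\rho=\sum_n\phi^n\diamond\rho^n$ we obtain

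$$g=\operatorname{div}z+q+\rho+r,\qquad\|z\|_*\lesssim\sqrt\lambda B,\qquad\|r\|\lesssim B,\qquad|\rho|_h\lesssim\lambda^{-1/2}B .$$

The last bound follows from Lemma 4.1(d) and (4.5).

*Step 3: conclusion.* For $w=w_0+z\in V_h$ we have

$$p-\xi\operatorname{div}w-\mu r=(J_hp+\mu q)+\mu\rho+\nu\operatorname{div}z .$$

The term in parentheses lies in $Q_h$, on which $|\cdot|_h$ vanishes. Theorem 3.1, with the pair $(w,\mu r)$, and the inequality $\mu/\nu\le\lambda$ give

$$\|u-u_h\|_*\lesssim\|u-w_0\|_*+\|z\|_*+\lambda|\rho|_h+\sqrt\lambda\,\|r\|\lesssim\sqrt\lambda B .\qquad\square$$

Since $\omega_m(v,t)\le2\|v\|_m$, estimate (4.10) always implies (4.1).

**Corollary 1.** *Under the assumptions of Theorem 4.4, the following holds whenever the norms on the right are finite. The constants may depend on $s$.*

- *For fixed parameters, $\limsup_{h\to0}h^{-k}\|u-u_h\|_*\lesssim U_0$.*
- *For $0\le s<\frac12$,*
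$$\|u-u_h\|_*\lesssim h^k\big(1+\lambda^{(1+s)/2}h^s\big)U_s .\tag{4.12}$$
- *With one full additional derivative,*
$$\|u-u_h\|_*\lesssim h^k\big(1+\lambda^{3/4}h^{1/2}\big)U_1 .\tag{4.13}$$
- *For periodic spaces, (4.12) holds for $0\le s\le1$. In particular,*
$$\|u-u_h\|_*\lesssim h^k(1+\lambda h)\,U_1 .\tag{4.14}$$

*Proof.* By density and dominated convergence, $\omega_m(v,t)\to0$ as $t\to0$ for each $v\in H^m$. Interpolation gives $K_m(v,t)\lesssim t^s\|v\|_{m+s}$ for $0\le s\le1$.

For $s<\frac12$, multiplication by $\operatorname{dist}(\cdot,\partial\hat\Omega)^{-s}$ is bounded from $H^s(\hat\Omega)$ to $L^2(\hat\Omega)$ [9, §1.4.4]. Hence $\|v\|_{m,\Sigma_t}\lesssim t^s\|v\|_{m+s}$. Finally, (4.7) gives $\|v\|_{m,\Sigma_t}\lesssim t^{1/2}\|v\|_{m+1}$. Insert these bounds in (4.10). □

*Remark 3.* For periodic spaces and $\alpha=0$, the choice $\xi=\nu/h$ in (4.14) gives

$$\|\nabla(u-u_h)\|\lesssim h^k\|u\|_{k+2}+\nu^{-1}h^{k+1}\|p\|_{k+1}.$$

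Compared with $\xi=0$, the pressure term gains a full order and the velocity term loses none. With the same $\xi$, (4.1) gains half an order in the pressure term and loses half an order in the velocity term.

We next treat the range $\delta>1$. Divide $(0,1)$ into intervals of length $h\le\frac12$. Let $L_{k,j}$ be the Legendre polynomial of degree $k$ on the $j$th interval, with value 1 at its right end, extended by zero. For $k\ge2$, the difference $L_{k,j}-L_{k-2,j}$ vanishes at both ends of the interval.

**Lemma 4.5.** *Let $\Omega=(0,1)^d$, and let $S_h$ be the continuous $\mathbb Q_k$ space with zero boundary values on the uniform grid, where $k\ge2$. For every $g\in\operatorname{div}X_h$ there is $z\in X_h$ with $\operatorname{div}z=g$ and $\|z\|\lesssim\|g\|$.*

*Proof.* Let $\mathcal C\subset H_0^1(0,1)$ be the continuous piecewise polynomials of degree at most $k$. Their derivatives form the space $\mathcal A$ of piecewise polynomials of degree at most $k-1$ with mean zero. Put $Z=\mathcal A\cap\mathcal C$. All distances below are in $L^2(0,1)$.

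Let $c\in\mathcal C$ and $\varepsilon=\operatorname{dist}(c,\mathcal A)$. The mean of $c$ and its Legendre component $\sum_j\sigma_jL_{k,j}$ of degree $k$ both have norm at most $\varepsilon$. Thus $\tilde c=c-\sum_j\sigma_j(L_{k,j}-L_{k-2,j})$ lies in $\mathcal C$, has degree at most $k-1$, and satisfies $\|c-\tilde c\|+|\int\tilde c|\lesssim\varepsilon$. Choose a piecewise linear $\theta\in\mathcal C$ with $\int\theta=1$ and $\|\theta\|\le2$. Then $\tilde c-(\int\tilde c)\theta\in Z$, so

$$\operatorname{dist}(c,Z)\lesssim\operatorname{dist}(c,\mathcal A).$$

Let $\mathcal A_0,\mathcal C_0$ be the orthogonal complements of $Z$ in $\mathcal A,\mathcal C$. By this inequality, the three projections of the direct sum $Z\oplus\mathcal A_0\oplus\mathcal C_0$ are bounded uniformly in $h$. So are their $3^d$ tensor products.

Let $\mathcal G_i$ be the tensor product with factor $\mathcal A$ in position $i$ and $\mathcal C$ elsewhere. Then $g\in\sum_i\mathcal G_i$. Each nonzero tensor component of $g$ therefore has at most one factor $\mathcal A_0$, and not all its factors are $\mathcal C_0$. Such a component lies in some $\mathcal G_i$. Hence $g=\sum_ig_i$ with $g_i\in\mathcal G_i$ and $\|g_i\|\lesssim\|g\|$. Take for $z_i$ the primitive of $g_i$ in the variable $x_i$ that vanishes at $x_i=0$. □

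**Theorem 4.6.** *Let the spaces be LBB stable and periodic of order $k$, and let $U_1<\infty$. Assume that $\xi\le\alpha$, or that $\Omega$ and $S_h$ are as in Lemma 4.5. Then*

$$\|\nabla(u-u_h)\|\lesssim h^k\Big(1+\frac{\lambda h}{1+\lambda h^2}\Big)U_1 .\tag{4.15}$$

*Proof.* For $\delta\le1$ this is (4.14). For $\delta>1$ it suffices to prove $\|\nabla(u-u_h)\|\lesssim A/h$. We first show that

$$\|u-u_h\|_*\lesssim\big(h^{-1}+\sqrt{\alpha/\nu}\,\big)A.\tag{4.16}$$

If $\xi\le\max\{\alpha,\nu\}$, this follows from (4.1). Otherwise $\xi\ge\mu/2$ and Lemma 4.5 applies. Take $w_0\in V_h$ with $\|\nabla(u-w_0)\|\lesssim A$. Let $g$ be the $L^2$ projection of $\xi^{-1}(p-J_hp)-\operatorname{div}w_0$ onto $\operatorname{div}V_h$. The function $z$ of Lemma 4.5 belongs to $V_h$ and satisfies $\|z\|+h\|\nabla z\|\lesssim A$. For $w=w_0+z$ we have $|p-\xi\operatorname{div}w|_h=0$, so Theorem 3.1 gives (4.16).

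If $\alpha h^2\le\nu$, then (4.16) is the required bound. Otherwise it implies $\|u-u_h\|\lesssim A$, and the bound follows from (A1) and the inverse inequality for $u_h-I_hu$. □

For $\mathbb Q_k$ velocities and fixed $\xi>0$, this gives convergence of order $k-1$ uniformly in $\nu$, including the pressure contribution. The loss of one order parallels the results of [2] for planar elasticity.

## 5. LOWER BOUNDS

In this section $\Omega=(0,1)^2$, $\alpha=0$ and $1/h$ is an integer. Thus $\lambda=\mu/\nu$ and $\|v\|_*=\|\nabla v\|$. We prescribe $(u,p)$ and define $f$ by (1.1).

We begin with the P1isoP2/P0 pair used in [16], on squares of side $h$ cut by diagonals parallel to $(1,1)$. These spaces are LBB stable and periodic of order 1.

**Theorem 5.1.** *For this pair, let $p=0$ and let $u\in X\cap H^3(\Omega)^2$ be any nonzero divergence-free field. There is $h_0(u)>0$ such that, for $h\le h_0(u)$ and all $\nu>0$, $\xi\ge0$,*

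$$\|\nabla(u-u_h)\|\sim h+\min\{1,\ \xi h^2/\nu\},$$

*with constants depending only on $u$.*

*Proof.* The upper bound follows from (4.14) and from Theorem 3.1 with $w=0$, $r=0$.

On each fine triangle $K$, the $L^2$ distance of $\nabla u$ from the constants is at least $ch\|\nabla^2u\|_{0,K}-Ch^2\|u\|_{3,K}$. Hence $\|\nabla(u-u_h)\|\gtrsim h$ for small $h$.

Let $w$ be the discrete velocity for the same $(u,p)$ with viscosity $1$ and grad-div parameter $1/h$. By (4.14) and (3.3),

$$\|\nabla(u-w)\|\lesssim h,\qquad|\operatorname{div}w|_h\lesssim h^2.\tag{5.1}$$

We claim that $\|\operatorname{div}w\|\gtrsim h$ for small $h$. Let $\tilde w$ be the piecewise bilinear interpolant of $w$ on the squares of side $h/2$. On each such square, the two values of $\operatorname{div}w$ differ by $\frac h2\partial_x\partial_y(\tilde w_1-\tilde w_2)$. Therefore

$$\|\partial_x\partial_y(\tilde w_1-\tilde w_2)\|\lesssim h^{-1}\|\operatorname{div}w\| .$$

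Also $\|\tilde w-w\|\lesssim h\|\nabla w\|$, so $\tilde w\to u$ in $L^2$. If the claim failed, a subsequence would give $\partial_x\partial_y(u_1-u_2)=0$, and then $u_1=u_2$ by the boundary conditions. It would follow that $(\partial_x+\partial_y)u_1=0$, and so $u=0$. This proves the claim.

Now take $v=w$ in (3.3) and use (5.1):

$$
\begin{aligned}
\xi h^2\lesssim\xi\|\operatorname{div}w\|^2&=\nu(\nabla(u-u_h),\nabla w)+\xi(\operatorname{div}w,\operatorname{div}(w-u_h))\\
&\lesssim(\nu+\xi h^2)\|\nabla(u-u_h)\|+\xi h^3 .
\end{aligned}
$$

For small $h$ the last term can be absorbed, which gives $\|\nabla(u-u_h)\|\gtrsim\xi h^2/(\nu+\xi h^2)$. □

In the remaining examples $u=0$, and pressures are given up to an additive constant. Equation (3.3) implies

$$|(p,\operatorname{div}v)|\le\big(\nu\|\nabla v\|+\xi|\operatorname{div}v|_h\big)\|\nabla u_h\|\qquad\text{for }v\in V_h.\tag{5.2}$$

**Theorem 5.2.** *Consider $\mathbb Q_k$ velocities on the uniform square grid, with continuous $\mathbb Q_{k-1}$ or discontinuous $\mathbb P_{k-1}$ pressures. Let $u=0$.*

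*(a) Let $k\ge2$ and $p=x(y-\frac12)^{k+1}$. For small $h$ and all $\nu,\xi$,*

$$\|\nabla u_h\|\gtrsim\frac{h^{k+1}}{\nu+\xi h^2}.$$

*(b) Let $k\ge3$. There is $\lambda_0$ such that, whenever $\lambda\ge\lambda_0$ and $\delta\le1$, some smooth $p\ne0$ depending on $\delta$ satisfies*

$$\|\nabla u_h\|\gtrsim\mu^{-1}\lambda^{(1+s)/2}h^{k+s}\|p\|_{k+s},\qquad0\le s\le1 .$$

*(c) Let $k\ge3$. In each square touching $x=0$, enrich $S_h$ by the $\mathbb Q_{k+1}$ functions that vanish on the boundary of that square. The resulting spaces are LBB stable and piecewise periodic of order $k$. For $p=y^k$ and $\delta\le\frac14$,*

$$\|\nabla u_h\|\gtrsim\mu^{-1}\lambda^{3/4}h^{k+1/2}.$$

These bounds match the $\lambda$-dependent terms of (4.15), (4.12) and (4.13), respectively.

*Proof.* Let $p=P(x)R(y)$, and let $\ell=\sum_j\sigma_jL_{k,j}$ be the Legendre component of $R$ of degree $k$. Let $\theta$ be continuous and piecewise linear on the grid, with $\theta(0)=\theta(1)=0$. Define

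$$b=\sum_j\sigma_j(L_{k,j}-L_{k-2,j}),\qquad c(y)=\int_0^y(\ell-b),\qquad\Phi(x)=-\int_x^1\theta,$$

and put $v=(\Phi(x)b(y),\,\theta(x)c(y))$. Then $\operatorname{div}v=\theta(x)\ell(y)$, which is orthogonal to both pressure spaces. Thus $v\in V_h$ provided $\Phi(0)=c(1)=0$.

For $w\in X_h$ we have $(\theta\ell,\partial_yw_2)=0$. Since $\ell$ has mean zero on each interval,

$$|(\theta\ell,\partial_xw_1)|=|(\theta'\ell,w_1)|\lesssim h\|\theta'\|\,\|\ell\|\,\|\partial_yw_1\| .$$

Hence $|\operatorname{div}v|_h\lesssim h\|\theta'\|\|\ell\|$. Inverse inequalities give

$$\|\nabla v\|\lesssim h^{-1}\|\Phi\|\,\|\ell\|+\|\theta'\|\,\|c\|.\tag{5.3}$$

For $k\ge3$, the function $c$ vanishes at all nodes and $\|c\|\lesssim h\|\ell\|$. As $\|\theta'\|\lesssim h^{-2}\|\Phi\|$, the first term of (5.3) then controls the second. Whenever it does, (5.2) and $(p,\operatorname{div}v)=\|\ell\|^2\int P\theta$ yield

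$$\|\nabla u_h\|\gtrsim\frac{h\|\ell\|\,|\int P\theta|}{\nu\|\Phi\|+\xi h^2\|\theta'\|}.\tag{5.4}$$

(a) Here $\sigma_j=c_kh^k(y_j-\frac12)$, where $y_j$ is the midpoint of the $j$th interval and $c_k\ne0$. So $\|\ell\|\sim h^k$, and $c(1)=0$ also for $k=2$. Let $\theta$ interpolate $\sin2\pi x$. Then $\Phi(0)=0$, and $\|\Phi\|$, $\|\theta'\|$, $|\int P\theta|$ are all of order one. Since $\|c\|\lesssim\|\ell\|$, estimate (5.4) applies and gives the assertion.

(b) Take $n=\lceil1/\delta\rceil$ and $P=R=\sin(2\pi n\,\cdot)$, and let $\theta$ interpolate $P$. Then $\Phi(0)=0$ by symmetry. If $\lambda_0$ is large, then $nh\le2\lambda^{-1/2}$ is small, and Taylor expansion gives $\|\ell\|\sim(nh)^k$ and $\int P\theta\ge\frac14$. Also $\|\theta'\|\lesssim n$, and summing the nodal sine values gives $\|\Phi\|\lesssim1/n$. Since $\xi h^2\le\nu\delta^2$, (5.4) yields

$$\|\nabla u_h\|\gtrsim\frac{h(nh)^k}{\nu\delta}=\mu^{-1}\sqrt\lambda\,h^kn^k .$$

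It remains to use $\|p\|_{k+s}\lesssim n^k\delta^{-s}$.

(c) The enrichment preserves (3.1), (A1) and (A2), with the same $I_h$ and $J_h$. Take $P=1$ and $R=y^k$, so that $\|\ell\|\sim h^k$. Put $\tau=h\lfloor\sqrt\lambda\rfloor\sim\delta$, and let $\theta$ be the symmetric hat function of height one on $[h,h+2\tau]$. Then

$$\int\theta=\tau,\qquad\|\Phi\|\sim\delta^{3/2},\qquad\|\theta'\|\sim\delta^{-1/2}.$$

Now $\Phi=-\tau$ on $[0,h]$. To meet the boundary condition, we redefine $v$ for $0\le x\le h$ as

$$v=-\tau\Big(\gamma(x)b(y),\ -\gamma'(x)\int_0^yb\Big),\qquad\gamma(x)=3(x/h)^2-2(x/h)^3 .$$

This field is divergence-free and joins continuously at $x=h$. Its second component is a sum of the added functions. Its gradient has norm at most $C\tau h^{-1/2}\|\ell\|\lesssim h^{-1}\|\Phi\|\|\ell\|$.

We still have $\operatorname{div}v=\theta\ell$, and this vanishes on the enriched squares. So the bound for $|\operatorname{div}v|_h$, and with it (5.4), remains valid. It gives $\|\nabla u_h\|\gtrsim\nu^{-1}h^{k+1}\delta^{-1/2}$, which is the assertion. □

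Finally, we show that shape regularity alone allows no improvement of (1.2). Divide $K=(-1,1)^2$ into four triangles by joining its corners to $(\varepsilon,0)$, where $0\le\varepsilon\le\frac12$. Let $\mathcal T_{h,\varepsilon}$ consist of scaled copies of this pattern on the squares of side $h$. These grids are uniformly shape-regular, and the Taylor–Hood pairs are uniformly LBB stable on them [5]. The example uses the critical pressure function of a nearly singular vertex, a device from Scott–Vogelius theory [8], [10].

**Theorem 5.3.** *Let $u=0$ and $p=x^4$. There is $\varepsilon_0>0$ such that, for all $h,\nu,\xi$, the Taylor–Hood $\mathbb P_4/\mathbb P_3$ solution on $\mathcal T_{h,\varepsilon}$ with $\varepsilon=\varepsilon_0\lambda^{-1/2}$ satisfies*

$$\|\nabla u_h\|\gtrsim(\nu\mu)^{-1/2}h^4 .$$

*Proof.* On the discontinuous piecewise cubics on $K$, consider the alternating sum of the four values at $(\varepsilon,0)$. Let $\rho_\varepsilon$ be its $L^2(K)$ representer. It is orthogonal to all continuous piecewise cubics, and $\rho_\varepsilon\to\rho_0$ in $L^2(K)$ as $\varepsilon\to0$.

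We need two facts from [10]. First, for $\varepsilon=0$ the alternating sum vanishes on the divergence of every continuous piecewise polynomial field [10, Lemma 2]. The piecewise affine map that moves the origin to $(\varepsilon,0)$ has Jacobian $I+O(\varepsilon)$. Composition with this map shows that

$$\Big|\int_K\rho_\varepsilon\operatorname{div}w\Big|\lesssim\varepsilon\|\nabla w\|_{0,K}$$

for all continuous piecewise quartic fields $w$.

Second, at each vertex take the largest value of $|\sin(\vartheta+\vartheta')|$ over pairs of adjacent angles, and let $\Theta$ be the minimum over the vertices. If $\Theta>0$, every piecewise cubic $q$ with mean zero is the divergence of a continuous piecewise quartic $v$ with zero boundary values and $\|\nabla v\|\le C(1+\Theta^{-1})\|q\|$. Here $C$ depends only on the domain and on shape regularity [10, proof of Theorem 1]. For our pattern $\Theta\sim\varepsilon$. Thus $\rho_\varepsilon=\operatorname{div}v_K$ with $v_K=0$ on $\partial K$ and $\|\nabla v_K\|_{0,K}\lesssim1/\varepsilon$.

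Let $R$ be the cubic with $\int_0^12tR(t)g(t)\,dt=g(0)$ for all cubics $g$. Up to a common sign, $\rho_0=R(|x|)$ where $|y|<|x|$, and $\rho_0=-R(|y|)$ elsewhere. Hence

$$\Big|\int_Kx^4\rho_0\Big|=\frac{16}5\Big|\int_0^1t^5R\,dt\Big| .$$

By definition, $\int_0^1t^jR\,dt=0$ for $j=2,3,4$. If this also held for $j=5$, then $\int_0^1t^2R^2\,dt=0$, which is impossible. So $|\int_Kx^4\rho_\varepsilon|\gtrsim1$ for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small.

Place a scaled copy of $v_K$, multiplied by $h/2$, on every square. This defines $v\in V_h$ with $\|\nabla v\|\lesssim1/\varepsilon$ and $|\operatorname{div}v|_h\lesssim\varepsilon$. Translates of $x^4$ differ by cubics, so all squares contribute equally to $(p,\operatorname{div}v)$, and $|(p,\operatorname{div}v)|\gtrsim h^4$. Since $\nu/\varepsilon+\xi\varepsilon\lesssim\sqrt{\nu\mu}$, the assertion follows from (5.2). □

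The pattern in this example depends on $\lambda$. This is consistent with Theorem 4.4, whose constant depends on the lattice spaces.

## CONCLUDING REMARKS

The factor $\nu^{-1/2}$ of [16] is optimal over all shape-regular grids. For a fixed piecewise periodic family of LBB stable spaces, it multiplies only a remainder of order $o(h^k)$. The size of this remainder is governed by the regularity of the solution at the length scale $h\sqrt\lambda$. For P1isoP2/P0 on a uniform grid of the square, with $\xi=1$, $\alpha\in\{0,1\}$ and $\nu\le1$, the result is

$$\|\nabla(u-u_h)\|\le C\,(h+h^2/\nu)\,\big(\|u\|_3+\|p\|_2\big).$$

For $\alpha=0$ this order is attained throughout the range $h^2\le\nu\le1$.

The lower bounds are proved only for $d=2$ and $\alpha=0$. The example that attains (4.13) uses a locally enriched space. It shows that (4.13) cannot be improved under (A1) and (A2) alone, but leaves open whether particular standard pairs satisfy (4.14) on all regularly refined grids.
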